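# A one-case finiteness proof of the criss-cross method for convex quadratic programming

Claude

*Autonomous unpublished manuscript*

**Key words:** criss-cross method, least-index rule, convex quadratic programming, linear complementarity.

**Abstract.** Klafszky and Terlaky proved that their least-index criss-cross method is finite on the linear complementarity problem of a convex quadratic program. We give a short, self-contained proof without case analysis. An exchange pivot is split into two steps of Murty's least-index rule, the second taken from a point at infinity. A single inequality, which is preserved under limits, then excludes cycling. The argument also covers their two other variants and, with small changes, problems with $P_*(\kappa)$ matrices.

## 1 Introduction

Criss-cross methods, which go back to Zionts [17], pivot without maintaining feasibility. Terlaky [14] gave a finite version for linear programming (LP). Klafszky and Terlaky [11] extended it to the linear complementarity problem (LCP) of a convex quadratic program (QP). Their main theorem states that this extension, called Algorithm I, is finite.

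Their proof follows Bland [2] in examining the largest index that moves during a cycle. They list six tableau patterns in which this index enters or leaves the base, and reduce the combinations to four cases. One case is excluded by semidefiniteness, and three by the orthogonality of rows and columns of different tableaus. The method was later extended to sufficient matrices and their oriented matroid analogues [7], [10], and to other index rules [1], [4]. These proofs also treat the possible pairs of tableau types separately. Väliaho [15] published another proof for QP, whose text we have not been able to consult.

For definite matrices the situation is much simpler. Algorithm I is then Murty's method [12], and only one case occurs, as noted in [11]; see also Rohn's short proof [13]. The criss-cross method is accordingly regarded as an extension of Murty's method [6].

Our aim is to show that this one case is enough for semidefinite matrices too. We let Murty's rule pass through complementary sets that are not bases, using the direction of a ray in place of the missing basic solution. Algorithm I then consists of steps of a single kind. The proof needs neither the orthogonality property nor the invariance of bisymmetry, and it does not ask which of the two indices of an exchange pivot is larger.

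Several ingredients are borrowed. The final sign count is that of the definite case [11], [13], and Lemma 1 is classical [3]. Treating directions alongside solutions is the familiar idea of homogenization [9], and our direction is a tableau column that also appears in [11]. Gärtner and Schurr [8] deal with singular complementary sets in LP in another way, by regularization. What we contribute is the splitting of the exchange pivot (Lemma 3), together with the observation that one inequality covers solutions and directions alike (Lemma 2).

Section 2 fixes the problem and its basic properties. Section 3 contains the algorithm and the proof. Section 4, which the proof does not need, treats special cases and modifications.

As in [11], matrices are denoted by capital letters, vectors by small Latin letters and their components by Greek letters. The scalar product of $u$ and $v$ is written $uv$, and $e_i$ is the $i$-th unit vector.

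## 2 Basic properties of the complementarity problem

Let $A$ be a real $m\times n$ matrix, $b\in R^m$ and $c\in R^n$. Let $P$ and $Q$ be symmetric positive semidefinite matrices of orders $m$ and $n$. The LCP of [11], which expresses optimality for a primal-dual pair of convex quadratic programs, asks for a nonnegative solution of

$$\bar y=Py+Ax-b,\qquad \bar x=c+Qx-A^Ty \tag{1}$$

with $x\bar x=y\bar y=0$. Put $N=n+m$ and

$$u=(x,\bar y)=(\mu_1,\dots,\mu_N),\qquad v=(\bar x,y)=(\nu_1,\dots,\nu_N),\qquad z=(u,v).$$

The variables $\mu_i,\nu_i$ form **pair $i$**. A *solution* will mean any solution of (1), with no sign condition. For two solutions $z,z'$ the terms containing $A$ cancel in the following product:

$$(u-u')(v-v')=(x-x')^TQ(x-x')+(y-y')^TP(y-y')\ge 0. \tag{2}$$

A **complementary set** $J$ contains exactly one variable of each pair, so there are $2^N$ such sets. We write $J^i$ for the set obtained from $J$ by switching to the other variable of pair $i$. If the columns of $J$ in (1) are linearly independent, then $J$ is a **complementary base**. One example is $(\bar x,\bar y)$.

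Given a complementary base, let $\beta_i$ be the basic and $\eta_i$ the nonbasic variable of pair $i$. System (1) is equivalent to the **tableau**

$$\beta_i=\delta_i-\sum_{j=1}^N\tau_{ij}\eta_j\qquad(i=1,\dots,N), \tag{3}$$

and the **basic solution** is obtained by setting all $\eta_j=0$.

**Lemma 1.** *In every such tableau $\tau_{rr}\le0$ for all $r$. If $\tau_{rr}=0$, then $\tau_{jr}=-\tau_{rj}$ for all $j$.*

**Proof:** Apply (2) to an arbitrary solution and the basic solution. This gives $\sum_{i,j}\tau_{ij}\eta_i\eta_j\le0$ for every nonbasic part $(\eta_1,\dots,\eta_N)$. The choice $e_r$ gives $\tau_{rr}\le0$. If $\tau_{rr}=0$, the choice $\lambda e_r+e_j$ gives $\lambda(\tau_{rj}+\tau_{jr})+\tau_{jj}\le0$ for all real $\lambda$, so the coefficient of $\lambda$ is zero. $\square$

Let $K$ be the closure of the set of positive multiples of those solutions that satisfy $\mu_i\nu_i\le0$ for all $i$. Every complementary basic solution belongs to $K$.

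**Lemma 2.** *For all $z,z'\in K$,*

$$uv'+u'v\le0. \tag{4}$$

**Proof:** If $z,z'$ are solutions with $uv\le0$ and $u'v'\le0$, then (2) gives $uv'+u'v\le uv+u'v'\le0$. Inequality (4) is preserved when either vector is multiplied by a positive number, and when limits are taken. $\square$

## 3 Finiteness of the criss-cross method

**Algorithm I** (Klafszky and Terlaky [11]). Start from any complementary base and repeat the following step, where $J$ is the current base and (3) is its tableau.

- **(a)** If all $\delta_i\ge0$, stop. Otherwise let $r=\min\{i\mid\delta_i<0\}$.
- **(b)** If $\tau_{rr}<0$, make a **diagonal pivot**: replace $J$ by $J^r$.
- **(c)** If $\tau_{rr}=0$, let $s=\min\{j\mid\tau_{rj}<0\}$. If there is no such index, stop. Otherwise make an **exchange pivot**: replace $J$ by $(J^r)^s$.

By Lemma 1, (b) and (c) cover all possibilities. The new set is again a base, because the pivot block has determinant $\tau_{rr}\ne0$ in (b) and $-\tau_{rs}\tau_{sr}=\tau_{rs}^2\ne0$ in (c). At a stop in (a), the basic solution solves the LCP. At a stop in (c), row $r$ of (3) shows that (1) has no nonnegative solution.

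We now describe both pivots by one rule. Let $J$ be any complementary set, not necessarily a base. Call the step $J\to J^i$ a **flip** if there is a vector $z\in K$, its **witness**, such that

> $z$ vanishes outside $J$, and $i$ is the first pair in which $z$ has a negative coordinate.

**Lemma 3.** *A diagonal pivot of Algorithm I is one flip, and an exchange pivot is two consecutive flips.*

**Proof:** The basic solution $z$ of $J$ is a witness for $J\to J^r$. It remains to find a witness for $J^r\to(J^r)^s$ in an exchange pivot.

Increase $\eta_r$ to $\lambda>0$, keeping the other nonbasic variables at zero. This gives a solution $z+\lambda h$, where $h$ has nonbasic part $e_r$ and, by Lemma 1, basic coordinates

$$-\tau_{jr}=\tau_{rj}\qquad(j=1,\dots,N).$$

Since $\tau_{rr}=0$, the vector $h$ vanishes at $\beta_r$, and hence outside $J^r$. Its first negative coordinate is in pair $s$, by the choice of $s$. Finally, in $z+\lambda h$ the product of the two variables is $\lambda\delta_r<0$ in pair $r$ and zero in every other pair. Therefore

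$$h=\lim_{\lambda\to\infty}\frac{z+\lambda h}{\lambda}\in K. \qquad\square$$

**Theorem 1.** *Algorithm I is finite on the LCP of Section 2, from every complementary starting base. If it makes $k_1$ diagonal and $k_2$ exchange pivots, then $k_1+2k_2\le2^N-1$.*

**Proof:** By Lemma 3 it suffices to show that a sequence of flips never visits a complementary set twice. Suppose that some flips form a cycle, and let $q$ be the largest pair switched in it. One flip of the cycle removes $\mu_q$, and another removes $\nu_q$. Let $z$ and $z'$ be their respective witnesses, and consider

$$uv'+u'v=\sum_{i=1}^N(\mu_i\nu_i'+\mu_i'\nu_i).$$

The terms with $i<q$ are nonnegative, because both witnesses are nonnegative in these pairs. The terms with $i>q$ are zero, because one variable of pair $i$ stays outside all sets of the cycle, and both witnesses vanish there. The term with $i=q$ is positive, because $\mu_q<0$, $\nu'_q<0$ and $\nu_q=\mu'_q=0$. So the sum is positive, which contradicts Lemma 2. $\square$

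No feasibility or nondegeneracy assumption was used.

A small example shows the splitting. For the program $\min\{x\mid x\ge1,\ x\ge0\}$, system (1) is $\bar x=1-y$, $\bar y=x-1$. The algorithm makes one exchange pivot, which we read as

$$\{\bar x,\bar y\}\to\{\bar x,y\}\to\{x,y\}.$$

The middle set is not a base. The witness for the second flip is the direction $y=1$, $\bar x=-1$, $x=\bar y=0$.

## 4 Special cases and modifications

### 4.1 Definite matrices and linear programming

If $P$ and $Q$ are positive definite, then (2) is strict for $z\ne z'$, so $\tau_{rr}<0$ in every tableau. All witnesses used are basic solutions, and we recover Murty's method with its known proof.

If $P$ and $Q$ are zero, then (2) is an equality, so $\tau_{rr}=0$ in every tableau. The witnesses alternate between basic solutions and directions. As observed in [11], Algorithm I is then the LP criss-cross method of [14].

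### 4.2 Algorithms II and III

The proof of Theorem 1 is unchanged if a flip may also switch any pairs *below* the first negative pair of its witness. Indeed, a step of the cycle that switches $q$ switches no larger pair, so $q$ is still the first negative pair of its witness. In this subsection flips are understood in this wider sense.

Algorithm II of [11] chooses $s=\min\{j\mid\tau_{rj}<0\}$ whatever the value of $\tau_{rr}$, and stops if there is no such index. It then makes a diagonal pivot at $r$ or an exchange pivot at $r,s$, according to the block of the tableau containing $s$. An exchange with $s>r$ forces $\tau_{rr}=0$, so it is a pivot of Algorithm I. In every other pivot, $r$ is the largest pair switched, and the basic solution is a witness.

Algorithm III differs from Algorithm I only when $\tau_{rr}=0$, $s>r$ and $\tau_{ss}<0$. It then moves from $J$ to $J^s$. This move consists of the flips $J\to J^r\to J^s$, with the witnesses $z$ and $h$ of Lemma 3.

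Hence both algorithms are finite.

### 4.3 Sufficient matrices

Fix $\kappa\ge0$, and let $f(t)=t$ for $t\le0$ and $f(t)=(1+4\kappa)t$ for $t\ge0$. A square matrix $H$ is a $P_*(\kappa)$ matrix if $\sum_i f(\mu_i(Hu)_i)\ge0$ for all $u$. Väliaho [16] proved that every sufficient matrix is a $P_*(\kappa)$ matrix for some $\kappa$. E.-Nagy and Végh [5] give a new proof, in which the cross terms of (4) also play a role. The next statement therefore recovers the finiteness theorem of [10].

**Theorem 2.** *Theorem 1 remains true if (1) is replaced by $v=Hu+g$, where $H$ is an $N\times N$ $P_*(\kappa)$ matrix and $g\in R^N$.*

**Proof:** In place of (2), any two solutions satisfy

$$\sum_i f\big((\mu_i-\mu_i')(\nu_i-\nu_i')\big)\ge0. \tag{5}$$

The choice $e_r$ in the proof of Lemma 1 again gives $\tau_{rr}\le0$. If $\tau_{rr}=0$ and $j\ne r$, the choice $\lambda e_r+e_j$ gives

$$f(-\lambda\tau_{rj})+f(-\lambda\tau_{jr}-\tau_{jj})\ge0.$$

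Dividing by $|\lambda|$ and letting $\lambda\to\pm\infty$, we obtain

$$f(-\tau_{rj})+f(-\tau_{jr})\ge0,\qquad f(\tau_{rj})+f(\tau_{jr})\ge0.$$

Thus $-\tau_{jr}$ and $\tau_{rj}$ have the same sign, zero included. This is all that the justification of the pivots and Lemma 3 require.

Since $f$ is increasing, (5) implies

$$\sum_i f(-\mu_i\nu_i'-\mu_i'\nu_i)\ge0$$

for solutions with $\mu_i\nu_i\le0$ and $\mu_i'\nu_i'\le0$ for all $i$. By positive homogeneity and continuity, this holds for all $z,z'\in K$. For the two witnesses in the proof of Theorem 1, every argument of $f$ is nonpositive and one is negative, a contradiction. $\square$

## 5 Summary

For convex QP, the criss-cross method is Murty's least-index rule with directions admitted alongside basic solutions. The inequality that proves finiteness for definite matrices extends to these directions by continuity, so the four cases of the original proof become one.

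The finiteness theorems themselves are known, and our contribution is the proof. It uses limits in real vector spaces, so it does not replace the proofs for oriented matroids [7].
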